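\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{conjecture}{Conjecture}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hW}{\widehat{W}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\PSV}{\mathrm{PSV}}

\begin{document}
\title{A Universal Computational Threshold for Robust Recovery\\ and Certification of a Hidden Community}
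\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study exact recovery of a community of size $K$ from an $n\times n$ symmetric matrix whose entries have law $P$ inside the community and $Q$ elsewhere, after an adversary has changed any entries in the community's favor. Let $\lambda=K\sqrt{\chi^2(P\|Q)/n}$. For $n^{1/2+c}\le K=o(n/\log n)$, the semidefinite program (SDP) of Hajek, Wu and Xu succeeds when $\lambda>2$. Without the adversary, $\lambda>1/\sqrt e$ suffices in the Gaussian case. We show that the constant $2$ is optimal among all polynomial-time algorithms, assuming that it is hard to find a noisy sparse vector in a random subspace. The assumption involves no sharp constant. The conclusion holds for all $P,Q$ whose standardized likelihood ratio is not too large, and covers submatrix localization and planted dense subgraph.

The main result is an unconditional reduction that loses no constant factor. It turns a random subspace of nearly linear dimension into a matrix with independent entries of any prescribed bounded law, in such a way that a vector planted in the subspace nearly attains the spectral bound. This also extends the hardness of improving spectral certificates from Gaussian matrices to other Wigner ensembles, including $\mathcal G(n,1/2)$. The key step draws the transcript of a power iteration on a Gaussian matrix, and then uses a conditioned Skorokhod embedding to sample a non-Gaussian matrix that explains it.
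\end{abstract}

\section{Introduction}

\subsection{Motivation and problem setup}
In the hidden community model, a set $C^*\subset[n]$ of size $K$ is to be recovered from a symmetric matrix $A$. The entries $A_{ij}$, $i<j$, are independent, with law $P$ if $i,j\in C^*$ and law $Q$ otherwise. The Gaussian case $P=\cN(\mu,1)$, $Q=\cN(0,1)$ is submatrix localization. The Bernoulli case $P=\mathrm{Bern}(p)$, $Q=\mathrm{Bern}(q)$ is planted dense subgraph recovery.

Hajek, Wu and Xu~\cite{HWX} showed that a natural SDP reaches the information-theoretic limit in these two cases when $K=\omega(n/\log n)$, and falls short of it for smaller communities. For small communities it even loses to faster algorithms. In the Gaussian case with $\sqrt n\ll K\ll n/\log n$, their guarantee for the SDP requires $K\mu>2\sqrt n$. A spectral method needs only $K\mu>\sqrt n$, and message passing only $K\mu>\sqrt{n/e}$~\cite{DM,HWXmp}.

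The usual reason to prefer an SDP is that it survives helpful changes to the data~\cite{BS,FK}. So there is a second benchmark for it:
\begin{quote}
\emph{Can an efficient algorithm that is as robust as the SDP recover a weaker community?}
\end{quote}
We address this question for general $P\ll Q$ on a standard Borel space. Define
\[
\chi=\sqrt{\chi^2(P\|Q)},\qquad f=\frac1\chi\Big(\frac{dP}{dQ}-1\Big),\qquad \lambda=\frac{K\chi}{\sqrt n}.
\]
The \emph{score} $f$ satisfies $\E_Qf=0$, $\E_Qf^2=1$ and $\E_Pf=\chi$. The parameters $P,Q,K$ are known and may depend on $n$.

\begin{definition}[Robust recovery]
A matrix $A'$ is a \emph{monotone modification} of $A$ if $f(A'_{ij})\ge f(A_{ij})$ for distinct $i,j\in C^*$, and $f(A'_{ij})\le f(A_{ij})$ for all other pairs. An \emph{adversary} is a randomized map, not necessarily efficient, from $(C^*,A)$ to a monotone modification $A'$. An estimator is \emph{robust} if $\PP\{\widehat C(A')\ne C^*\}\to0$ uniformly over $C^*$ and adversaries.
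\end{definition}

For graphs, the adversary may add edges inside the community and delete edges elsewhere.

\subsection{Main results}
We give a reduction from the problem of finding a vector planted in a random subspace. Suppose for now that the score is bounded by $n^{o(1)}$.
\begin{itemize}
\item \emph{Robust recovery.} Let $n^{1/2+c}\le K=o(n/\log n)$. The SDP is robust for $\lambda\ge2+\epsilon$ (Theorem~\ref{thm:suff}). A robust polynomial-time estimator for $\lambda\le2-\epsilon$ would find a noisy $K$-sparse vector in a random subspace of dimension $n^{1-o(1)}$ (Theorem~\ref{thm:nec}). This is polynomially beyond the dimensions that known algorithms can handle.
\item \emph{Certification.} The reduction maps a uniformly random subspace to a matrix with i.i.d.\ entries of law $Q$, up to vanishing total variation. It maps a subspace containing a delocalized unit vector $v$ to a matrix whose score has quadratic form at least $(2-\epsilon)\sqrt n$ at $v$ (Theorem~\ref{thm:plant}). So improving the spectral constant for densest subgraph or maximum cut in $\mathcal G(n,1/2)$ is at least as hard as detecting a planted vector.
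\end{itemize}
The reductions are unconditional. Their reading as lower bounds rests on the hardness of the planted vector problem, which we state as Conjecture~\ref{conj} and support with a low-degree bound. Theorem~\ref{thm:suff} is a short consequence of~\cite{HWX}; the contribution is the converse.

Moitra, Perry and Wein~\cite{MPW} showed that a monotone adversary can move an information-theoretic threshold. Brennan and Bresler~\cite{BB} proved hardness of semirandom dense subgraph recovery from a partite planted clique conjecture. Their assumption differs from ours, and their bound gives the exponent of the threshold but not its constant. It therefore does not separate robust from non-robust algorithms. B{\l}asiok, Buhai, Kothari and Steurer~\cite[Section~5]{BBKS} raised the question of whether a monotone adversary can create a computational--statistical gap. Under Conjecture~\ref{conj} it does so in the Gaussian model for $1/\sqrt e<\lambda<2$. The recent work~\cite{GFL} determines when a particular SDP is tight for logarithmically many communities; our converse concerns all algorithms.

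Two earlier ideas underlie our approach. Bandeira, Kunisky and Wein~\cite{BKW,BKW2} hid a vector in a Gaussian matrix by rotating its top eigenspace onto a given subspace. For regular graphs, \cite{BBKMW} gave an analogous planting, supported by lower bounds against classes of algorithms. Second, d'Orsi, Kothari, Novikov and Steurer~\cite{DKNS} viewed the planted vector model as a small two-sided perturbation of a spiked model.

The obstacle for general $Q$ is that rotation works only for Gaussian matrices. Converting the entries afterwards loses signal: taking signs loses a factor $\sqrt{2/\pi}$, and the universality reductions of~\cite{BBH} do not track constants either. Our reduction removes this loss.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\I,\mathbf J$ for the identity and all-one matrices. The matrix $f(A)$ has entries $f(A_{ij})$ and zero diagonal. A GOE matrix is symmetric, with independent $\cN(0,1)$ entries above the diagonal and $\cN(0,2)$ entries on it. The density of $\cN(0,\Sigma)$ is $\varphi_\Sigma$. Two sequences of laws are \emph{close} if their total variation distance tends to zero. ``With high probability'' means with probability $1-o(1)$.

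Algorithms use real arithmetic and can evaluate $f$. They can sample from $Q$, from $\cN(0,1)$, and from the explicit joint law of the exit point and exit time of a Brownian motion with constant drift from an interval.

\section{The semidefinite relaxation and the planted vector problem}
With $L=f(A)$, the program of~\cite{HWX} is
\begin{equation}\label{eq:sdp}
\max\ \ip LZ\quad\text{s.t.}\quad Z\succeq0,\quad Z\ge0,\quad Z_{ii}\le1,\quad \ip{\I}Z=K,\quad\ip{\mathbf J}Z=K^2 .
\end{equation}
It succeeds if $Z^*=\mathbf 1_{C^*}\mathbf 1_{C^*}^\top$ is the unique maximizer.

For a unit vector $v\in\R^n$, let $\cV_d(v)$ be the uniform law on $d$-dimensional subspaces containing $v$. A subspace is presented by its orthogonal projector.

\begin{definition}[Planted sparse vector]
An algorithm \emph{solves} $\PSV(n,K,d,\sigma)$ if, given $V\sim\cV_d(v)$, it outputs $C^*$ with high probability, uniformly over all sets $C^*$ of size $K$ and unit vectors $v$ with
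\begin{equation}\label{eq:near}
\|\sqrt K\,v-\mathbf 1_{C^*}\|_\infty\le\sigma .
\end{equation}
\end{definition}

\begin{conjecture}\label{conj}
Fix $c,\sigma>0$. If $K\le n/\log n$, $d\le n/2$ and $d^3K^2\ge n^{4+c}$, then no randomized polynomial-time algorithm solves $\PSV(n,K,d,\sigma)$.
\end{conjecture}

\begin{remark}
This is a version, for vectors near an indicator, of the hardness conjecture of Mao and Wein~\cite{MW}. Their spectral algorithm works for $d\lesssim n^{3/2}/K$. We require the larger dimension $(n^2/K)^{2/3}$ because an indicator has a nonzero third moment. Appendix~\ref{app:ld} proves that beyond this dimension polynomials of degree $n^{\Omega(1)}$ cannot even detect the vector. The tolerance $\sigma$ admits the noise that defeats lattice-based algorithms~\cite{ZSWB}. For Gaussian data and for graphs of constant density, we use the conjecture only at $d=n/\mathrm{polylog}(n)$.
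\end{remark}

\section{Analysis in the general model}

\begin{assumption}\label{ass}
$|f|\le M$, where $M\sqrt n\log^3n\le K\le n$.
\end{assumption}
Note that $M\ge1$ and $M^2\log^6n\le K$.

\begin{theorem}[Sufficient condition: general case]\label{thm:suff}
Suppose Assumption~\ref{ass} holds and $\lambda=O(1)$. If $\lambda\ge2+\epsilon+4\sqrt{K\log n/n}$ for a fixed $\epsilon>0$, then the SDP~\eqref{eq:sdp} is robust.
\end{theorem}

\begin{theorem}[Necessary condition: general case]\label{thm:nec}
For every $\epsilon\in(0,1)$ there are $\sigma,\rho\in(0,1/2)$ with the following property. Suppose Assumption~\ref{ass} holds, $\lambda\le2-\epsilon$, $K\le\rho n/\log n$, and
\begin{equation}\label{eq:d}
1\le d\le\frac n{M^2\log^6n}.
\end{equation}
Then there is a randomized polynomial-time map $\Phi$ from subspaces to data matrices such that, uniformly over $(C^*,v)$ satisfying~\eqref{eq:near}, the law of $\Phi(V)$ for $V\sim\cV_d(v)$ is close to the output of some adversary on the hidden community model with community $C^*$.

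In particular, a robust polynomial-time estimator yields a polynomial-time algorithm that solves $\PSV(n,K,d,\sigma)$.
\end{theorem}

Taking $d$ as large as~\eqref{eq:d} allows gives the threshold.

\begin{corollary}\label{cor:main}
Suppose $K=o(n/\log n)$, $\lambda=O(1)$, and $|f|\le M$ with $M^3\le Kn^{-1/2-c}$ for a fixed $c>0$. If $\liminf\lambda>2$, the SDP is robust. If $\limsup\lambda<2$ and Conjecture~\ref{conj} holds, no polynomial-time estimator is robust.
\end{corollary}

The same construction gives a planting theorem in which $P$ plays no role.

\begin{theorem}[Planting in a general Wigner matrix]\label{thm:plant}
Fix $\epsilon\in(0,1)$. Let $f$ be any function with $\E_Qf=0$ and $\E_Qf^2=1$, and suppose Assumption~\ref{ass} and~\eqref{eq:d} hold. There is a randomized polynomial-time map $\Phi_0$ such that:
\begin{enumerate}
\item[(a)] If $V$ is a uniformly random $d$-dimensional subspace, then $\Phi_0(V)$ is close to a symmetric matrix with i.i.d.\ entries of law $Q$ above the diagonal.
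\item[(b)] If $V\sim\cV_d(v)$ with $\|v\|_\infty\le2/\sqrt K$, then $v^\top f(\Phi_0(V))\,v\ge(2-\epsilon)\sqrt n$ with high probability.
\end{enumerate}
\end{theorem}

For a set $\mathcal S$ of unit vectors, say that an algorithm \emph{certifies} the value $\kappa$ if its output is at least $\max_{x\in\mathcal S}x^\top f(A)x$ for every $A$, and is at most $\kappa\sqrt n$ with high probability when $A$ has i.i.d.\ entries of law $Q$. The top eigenvalue certifies $2+o(1)$.

\begin{corollary}\label{cor:cert}
In the setting of Theorem~\ref{thm:plant}, suppose a polynomial-time algorithm certifies $2-\epsilon$. Then a polynomial-time test distinguishes, with vanishing error, a uniformly random subspace from $\cV_d(v)$, for every $v$ with $\|v\|_\infty\le2/\sqrt K$ that lies within Euclidean distance $\epsilon/12$ of $\mathcal S$.
\end{corollary}

We now explain why the adversary can reach the constant $2$. A community with $1<\lambda<2$ is visible in the spectrum because the sums $\sum_{j\in C^*}L_{ij}$ fluctuate, which pushes an eigenvalue out to $(\lambda+1/\lambda)\sqrt n$. Removing these fluctuations takes changes of either sign, of size $O(\sqrt{\log n/K})$ per entry. The changes become monotone once we slightly lower the mean outside the community and raise it inside. The cost is small compared with the signal $\chi\asymp\sqrt n/K$ exactly when $K\ll n/\log n$.

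The harder task is to generate such a matrix from $V$ without knowing $v$. We run $d$ noisy power iterations on a GOE matrix and rotate the transcript so that its late iterates span $V$. We then discard the matrix and sample a new one, entry by entry, that explains the transcript. Each entry is a Brownian motion stopped on leaving an interval, and conditioning on the transcript gives it a drift. These drifts can be far larger than $\chi$. However, an exact integration removes the $d-1$ iterations that carry no information about $v$. The drift that remains is approximately $2\sqrt n\,v_iv_j$.

\begin{remark}
The tools here, Skorokhod embedding and Doob's $h$-transform, are classical. Martingale embeddings were used to prove high-dimensional central limit theorems in~\cite{EMZ}. The point specific to our proof is Lemma~\ref{lem:int}: the change of measure remains valid when the linear measurements of the matrix are chosen adaptively.
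\end{remark}

\section{Submatrix localization}
In the Gaussian case the adversary raises entries inside the community and lowers the others.

\begin{corollary}[Gaussian case]\label{cor:gauss}
Fix $c,\epsilon>0$ and let $n^{1/2+c}\le K=o(n/\log n)$. If $K\mu\ge(2+\epsilon)\sqrt n$, the SDP with $L=A$ is robust. If $K\mu\le(2-\epsilon)\sqrt n$ and Conjecture~\ref{conj} holds, no polynomial-time estimator is robust. The second statement remains true for $K\le\rho n/\log n$, with $\rho=\rho(\epsilon)>0$.
\end{corollary}

\subsection{Comparison to the information-theoretic limits}
The maximum likelihood estimator is robust whenever it succeeds, so the adversary does not change the information-theoretic threshold found in~\cite{HWXinfo}. Under Conjecture~\ref{conj} the picture is as follows.
\begin{itemize}
\item $K=\omega(n/\log n)$ and $n-K\asymp n$: the SDP attains the information-theoretic threshold~\cite{HWX}.
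\item $n^{1/2+c}\le K=o(n/\log n)$: the information-theoretic threshold is at $\lambda=o(1)$, and the SDP is optimal among robust efficient estimators. For $1/\sqrt e<\lambda<2$, recovery can be efficient~\cite{HWXmp} or robust, but not both.
\item $K=\rho n/\log n$: the SDP is robust for $\lambda>2+2\sqrt{2\rho}$ by~\cite{HWX}, and no efficient estimator is robust below $2-o_\rho(1)$ as $\rho\to0$. The converse $\lambda\ge\frac12+2\sqrt{2\rho}$ in~\cite{HWX} is unconditional, but applies only to the SDP.
\end{itemize}

\section{Planted dense subgraph}
In the Bernoulli case $f(a)=(a-q)/\sqrt{q(1-q)}$, so~\eqref{eq:sdp} has the same maximizers as the SDP applied to the adjacency matrix. Corollary~\ref{cor:main} with $M=1/\sqrt{q(1-q)}$ reads as follows.

\begin{corollary}[Bernoulli case]
Suppose $q$ is bounded away from $1$, $K=o(n/\log n)$, and $q^3K^2\ge n^{1+c}$ for a fixed $c>0$. Suppose $K(p-q)/\sqrt{nq(1-q)}\to\lambda_0\in(0,\infty)$. If $\lambda_0>2$, the SDP is robust. If $\lambda_0<2$ and Conjecture~\ref{conj} holds, no polynomial-time estimator is robust.
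\end{corollary}

For $K=n^{1-o(1)}$ this covers average degrees down to $n^{2/3+c}$.

\begin{remark}
Corollary~\ref{cor:cert} applies to densest subgraph in $\mathcal G(n,q)$, with $\mathcal S=\{\mathbf 1_S/\sqrt K:|S|=K\}$. It also applies to maximum cut. Take $f(a)=(q-a)/\sqrt{q(1-q)}$. In a graph with $N$ edges, a balanced $x\in\{\pm1\}^n$ cuts
$\frac N2+\frac{qn}4+\frac14\sqrt{q(1-q)}\,x^\top f(A)x$
edges. For constant $q$, efficiently certifying that the maximum cut is at most $\frac N2+\frac{1-\epsilon}2\sqrt{q(1-q)}\,n^{3/2}$ would therefore detect a noisy balanced sign vector in a subspace of dimension $\Theta(n/\log^6n)$.
\end{remark}

\section{Discussions}
Under Conjecture~\ref{conj}, the gap between the SDP and message passing for $n^{1/2+c}\le K=o(n/\log n)$ is the exact cost of robustness. The robust threshold depends on $P$ and $Q$ only through $\chi^2(P\|Q)$.

Three cases remain open. When $K=\rho n/\log n$ with $\rho$ fixed, our bounds meet only as $\rho\to0$. Graphs of polylogarithmic degree are not covered, because~\eqref{eq:d} then forces a subspace too small to hide a vector. Communities of size $O(\sqrt n)$ are not covered either. It would also be valuable to derive the constant $2$ from the planted clique conjecture.

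\section{Proofs}

\subsection{Sufficient conditions}
\begin{proof}[Proof of Theorem~\ref{thm:suff}]
First suppose there is no adversary, and let $e_i=\sum_{j\in C^*}L_{ij}$. Since $\E_Qf=0\le\E_Pf$, Theorem~1 of~\cite{HWX} says that $Z^*$ is the unique maximizer if
\begin{equation}\label{eq:hwx}
\min_{i\in C^*}e_i-\max\Big\{\max_{i\notin C^*}e_i,\,0\Big\}>\|L-\E L\|.
\end{equation}
The entries of $L-\E L$ are bounded by $2M$ and have variance at most $1+M\chi=1+o(1)$. By Bernstein's inequality, with high probability $|e_i-\E e_i|\le2\sqrt{K\log n}$ for all $i$. Since $M\log^2n=o(\sqrt n)$, Theorem~1.4 of~\cite{Vu} gives, with high probability,
\begin{equation}\label{eq:vu}
\|L-\E L\|\le(2+o(1))\sqrt n+O(M^{1/2}n^{1/4}\log n)=(2+o(1))\sqrt n .
\end{equation}
As $\E e_i=(K-1)\chi$ for $i\in C^*$ and $\E e_i=0$ otherwise, \eqref{eq:hwx} follows.

The rest is the argument of~\cite{FK}. A feasible $Z$ has entries in $[0,1]$. So $\ip{L'-L}{Z-Z^*}\le0$ if $L'$ comes from a monotone modification, and $Z^*$ remains the unique maximizer.
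\end{proof}

\subsection{Necessary conditions}
Throughout this subsection, Assumption~\ref{ass} and~\eqref{eq:d} hold, and $v$ is a unit vector with $\|v\|_\infty\le2/\sqrt K$. All estimates are uniform in $v$.

Put $\eta=\epsilon/10$ and $h(x)=\sum_{j=0}^m(1+x)^{2j}$. Let $\nu$ be the semicircle law on $[-2,2]$. On this interval $|1+x|$ is maximized only at $x=2$, so we can fix $m$ with
\begin{equation}\label{eq:m}
\int xh\,d\nu\ \ge\ (2-\eta)\int h\,d\nu .
\end{equation}
Implied constants may depend on $\eta$ and $m$, but not on $\sigma$ or $\rho$.

\subsubsection{The reduction}
\paragraph{Transcripts.}
Let $W$ be a GOE matrix, and let $G_0,\dots,G_{m+1}$ be independent $n\times k$ standard Gaussian matrices. We use $k=d$ and $k=1$. Define the \emph{transcript} $U=(U_0,\dots,U_{m+1})$ by
\[
U_0=G_0,\qquad U_{\ell+1}=U_\ell+WU_\ell/\sqrt n+G_{\ell+1}.
\]
Let $p_k$ be its density. It is invariant under multiplying all the $U_\ell$ by one orthogonal matrix, on the left or on the right. Given $W$, the columns of $U_m$ are i.i.d.\ $\cN(0,h(W/\sqrt n))$.

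Fix a transcript. Its queries and answers are the $n\times(m+1)k$ matrices
\[
\bar U=[U_0,\dots,U_m],\qquad y=[U_1-U_0,\dots,U_{m+1}-U_m].
\]
We treat matrices of this shape as vectors. Let $\bar u_i^\top$ be the $i$th row of $\bar U$, let $\mathbf e_i$ be the standard basis of $\R^n$, and let $\Psi X=X\bar U/\sqrt n$. For a pair $e=\{i,j\}$ and an index $i$, put
\[
\psi_e=\frac{\mathbf e_i\bar u_j^\top+\mathbf e_j\bar u_i^\top}{\sqrt n},\qquad
\psi_i=\frac{\sqrt2\,\mathbf e_i\bar u_i^\top}{\sqrt n},\qquad
\Gamma=\sum_e\psi_e\psi_e^\top+\sum_i\psi_i\psi_i^\top .
\]
Then $\Gamma$ is the covariance of $\Psi W'$ for an independent GOE matrix $W'$, and $\|\Gamma\|\le2\|\bar U\|^2/n$.

The density of $U$ given $W$ is $\varphi_\I(U_0)\varphi_\I(y-\Psi W)$. For fixed $U$ this is a linear Gaussian likelihood in $W$. Hence $p_k(U)=\varphi_\I(U_0)\varphi_{\I+\Gamma}(y)$. Moreover, with $R_0=(\I+\Gamma)^{-1}y$, the posterior mean $\hW=\E[W\mid U]$ satisfies
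\begin{equation}\label{eq:post}
\hW=\frac{R_0\bar U^\top+\bar UR_0^\top}{\sqrt n},\qquad \hW_e=\ip{\psi_e}{R_0},\qquad \Psi\hW=y-R_0 .
\end{equation}
For arrays $x=(x_e)$ and $t=(t_e)\ge0$ indexed by pairs, define
\begin{gather*}
\Sigma(t)=\I+\Gamma-\sum_et_e\psi_e\psi_e^\top,\qquad R=\Sigma(t)^{-1}\Big(y-\sum_ex_e\psi_e\Big),\\
H(x,t;U)=\varphi_\I(U_0)\;\varphi_{\Sigma(t)}\Big(y-\sum_ex_e\psi_e\Big)\;\mathbf 1\{\Sigma(t)\succ\I/2\}.
\end{gather*}
Thus $H(0,0;U)=p_k(U)$. Also $H(x,t;U\Theta)=H(x,t;U)$ for every $k\times k$ orthogonal matrix $\Theta$.

\paragraph{Brackets.}
We use the standard decomposition of a centered law into two-point laws. Draw $a\sim Q$. If $f(a)=0$, set $a^-=a^+=a$. Otherwise draw a second point from $Q$, restricted to scores of the opposite sign and weighted by $|f|$. Since $\E_Q|f|\ge1/M$, rejection sampling does this in $O(M^2)$ expected trials. Name the two points $a^-,a^+$ so that $f(a^-)=-l<0<r=f(a^+)$. We call $(a^-,a^+)$ a \emph{bracket}.

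Nondegenerate brackets have law $(l+r)\,Q(da^-)Q(da^+)/\E_Q\max(f,0)$. Suppose we select one of the two points. Direct integration shows:
\begin{equation}\label{eq:bracket}
\begin{aligned}
&\text{selecting $a^+$ with probability }\pi_0=l/(l+r)\text{ gives law }Q;\\
&\text{selecting $a^+$ with probability }\pi_0(1+\chi r)\text{ gives law }P.
\end{aligned}
\end{equation}
In particular $\E[lr]=\E_Qf^2=1$, where $l=r=0$ for a degenerate bracket.

\paragraph{The algorithm.}
The input is a subspace $V$ and a shift $0\le s\le\sqrt n/K$.
\begin{enumerate}
\item Draw a transcript from $p_d$. Multiply it on the left by a uniformly random orthogonal matrix among those taking the column span of its $m$th iterate to $V$. Call the result $U$.
\item Start from $x=t=0$ and process the pairs $e$ in a fixed order. In stage $e$, draw a fresh bracket $(a_e^-,a_e^+)$ and a fresh Brownian motion $B_e$. Increase $t_e$ at unit speed, and let
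\begin{equation}\label{eq:sde}
dx_e=\ip{\psi_e}R\,dt_e+dB_e .
\end{equation}
Stop at the first time $t_e=\tau_e$ at which $x_e-st_e\in\{-l_e,r_e\}$. Set $A_e=a_e^-$ or $a_e^+$ accordingly.
\item Output $A$. If the smallest eigenvalue of $\Sigma(t)$ ever reaches $1/2$, \emph{abort} and output a fixed matrix instead.
\end{enumerate}
The map $\Phi_0$ uses $s=0$, and $\Phi$ uses $s=\eta\sqrt n/K$. A discrete implementation follows Lemma~\ref{lem:run}.

Let $\PP_U$ be the law of step~2 for a given transcript. Let $\PP^0$ be its law when the drift in~\eqref{eq:sde} is deleted and there is no aborting; this law does not depend on $U$. The \emph{record} $\omega$ consists of the brackets, the matrix $A$, and the final values $(x,\tau)$.

Where $\Sigma(t)\succ\I/2$, the function $H$ is bounded and satisfies
\[
\partial_{t_e}H+\tfrac12\partial_{x_e}^2H=0,\qquad\partial_{x_e}\log H=\ip{\psi_e}R .
\]
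So $H/p_k(U)$, stopped continuously at the boundary of this region, is a bounded $\PP^0$-martingale. By Girsanov's theorem,
\begin{equation}\label{eq:girsanov}
\PP_U(d\omega,\ \text{no abort})=\frac{H(x,\tau;U)}{p_k(U)}\,\PP^0(d\omega).
\end{equation}

\subsubsection{Integrating out adaptive queries}
Write a transcript with $d$ columns as $U=(u,U')$, where $u=(u_0,\dots,u_{m+1})$ consists of the first columns of the iterates.

\begin{lemma}\label{lem:int}
For all $x$ and $t\ge0$,
\[
\int H(x,t;(u,U'))\,dU'\le H(x,t;u),\qquad\int H(x,t;U)\,dU\le1 .
\]
\end{lemma}
\begin{proof}
Let $U_\ell^j$ be column $j$ of $U_\ell$. Split the answer space into blocks $\R^n$ indexed by $(j,\ell)$, $1\le j\le d$, $0\le\ell\le m$, in lexicographic order. Block $(j,\ell)$ of each $\psi_e$ and $\psi_i$ depends only on $U_\ell^j$. The same block of $y$ is $U_{\ell+1}^j-U_\ell^j$.

The variable $U_{m+1}^d$ therefore enters $H$ only by translating the last block of the argument of $\varphi_{\Sigma(t)}$. Integrating it out gives the Gaussian marginal of the other blocks. Its covariance $\Sigma'$ is a principal submatrix of $\Sigma(t)$, so $\mathbf 1\{\Sigma(t)\succ\I/2\}\le\mathbf 1\{\Sigma'\succ\I/2\}$.

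After this replacement the expression has the same form with one block fewer, and $U_m^d$ enters only as a translation of the new last block. Continue down to $U_1^d$. Then $U_0^d$ appears only in $\varphi_\I(U_0)$ and integrates to one. Removing columns $d,\dots,2$ in this way proves the first inequality. Removing column $1$ as well proves the second.
\end{proof}

\subsubsection{Control of the process}
Call a transcript \emph{regular} if
\[
\|\bar U\|\le4^{m+2}\sqrt n,\qquad\max_i\|\bar u_i\|^2\le\frac n{M^2\log^4n},\qquad\max_e|\hW_e|\le\frac1{M\log n}.
\]
Then $\|\Gamma\|=O(1)$, and all $\|\psi_e\|^2$ and $\|\psi_i\|^2$ are at most $2/(M^2\log^4n)$. Let $\Lambda=M^2\log^2n$.

\begin{lemma}\label{lem:run}
Uniformly over regular transcripts with at most $d$ columns, the following holds with high probability under $\PP_U$. The process does not abort, $\max_e\tau_e\le\Lambda$, $\|\Sigma(\tau)-\I\|=o(1)$, and at all times
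\begin{equation}\label{eq:drift}
|\ip{\psi_e}R-\hW_e|\le4\|\psi_e\|\sqrt{\log n}\qquad\text{for every }e.
\end{equation}
\end{lemma}
\begin{proof}
Let $\zeta$ be the first time at which the process aborts or equality holds in~\eqref{eq:drift} for some $e$. For the analysis, continue after $\zeta$ with the drift in~\eqref{eq:sde} deleted, and freeze $R$.

Before $\zeta$, in stage $e$, we have $d\Sigma^{-1}=\Sigma^{-1}\psi_e\psi_e^\top\Sigma^{-1}dt_e$. Together with~\eqref{eq:sde} this gives $dR=-\Sigma^{-1}\psi_e\,dB_e$. So for fixed $w$, the process $\ip wR$ is a continuous martingale, with quadratic variation
\begin{equation}\label{eq:qv}
w^\top\big(\Sigma(t)^{-1}-\Sigma(0)^{-1}\big)w\le2\|w\|^2
\end{equation}
up to time $\zeta$. Take $w=\psi_e$ and use~\eqref{eq:post}. By the exponential martingale inequality, equality is reached in~\eqref{eq:drift} with probability at most $2n^{-4}$ for each $e$.

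Next we bound the stopping times. At all times the process $z=x_e-st_e$ has drift at most $2/(M\log n)$ in absolute value. Let $\phi(z)=(r_e-z)(z+l_e)$. On $[-l_e,r_e]$ we have $0\le\phi\le M^2$, $|\phi'|\le2M$ and $\phi''=-2$. By It\^o's formula, the expected remaining duration of the stage from position $z$, given the past, is
\[
\phi(z)\big(1+O(1/\log n)\big)\le2M^2 .
\]
Let $\E_e$ and $\PP_e$ denote conditioning on the stages before $e$. Since $\E[l_er_e]=1$, we get $\E_e\tau_e=1+o(1)$. Iterating Markov's inequality gives $\PP_e\{\tau_e>4jM^2\}\le2^{-j}$. Hence $\max_e\tau_e\le\Lambda$ with high probability, and $\tau'_e=\min(\tau_e,\Lambda)$ satisfies $\E_e\tau_e'=1+o(1)$ uniformly.

The matrix Freedman inequality~\cite{Tropp} states that a symmetric $N\times N$ martingale started at zero, with increments of norm at most $b$ and predictable quadratic variation of norm at most $b'$, has norm above $\delta$ with probability at most $2N\exp(-\delta^2/(2b'+2b\delta/3))$. Apply it to
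\[
\sum_e(\tau'_e-\E_e\tau'_e)\,\psi_e\psi_e^\top .
\]
Here $N\le(m+1)n^2$. We may take $b=2/\log^2n\ge\Lambda\max_e\|\psi_e\|^2$ and $b'=2b\|\Gamma\|$. With $\delta=(\log n)^{-1/4}$ the failure probability tends to zero. Since $\sum_e\psi_e\psi_e^\top\preceq\Gamma$, it follows that $\|\sum_e(\tau_e-1)\psi_e\psi_e^\top\|=o(1)$ with high probability.

The $\psi_i$ are mutually orthogonal and have norm $o(1)$, so $\|\Sigma(\tau)-\I\|=o(1)$. As $\Sigma(t)\succeq\Sigma(\tau)$ throughout, its smallest eigenvalue never reaches $1/2$. Thus with high probability $\zeta$ does not occur, and the continued process is the original one.
\end{proof}

\paragraph{Implementation.}
No path needs to be simulated. At the start of stage $e$, put $b=\ip{\psi_e}R$ and $\kappa=\ip{\psi_e}{\Sigma^{-1}\psi_e}$. If the stage does not abort, its outcome has a density with respect to its $\PP^0$-law, equal to the ratio of the new and old values of $H$. By the Sherman--Morrison formula this ratio is
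\[
(1-\kappa\tau_e)^{-1/2}\exp\Big(\frac{2bx_e-\kappa x_e^2-b^2\tau_e}{2(1-\kappa\tau_e)}\Big),\qquad x_e=f(A_e)+s\tau_e .
\]
On the event of Lemma~\ref{lem:run} we have $|b|\le2/(M\log n)$, $\kappa\tau_e\le4/\log^2n$ and $|x_e|\le2M$. So the ratio is at most $2$ for large $n$.

Propose an outcome from $\PP^0$. Reject it if it aborts or has $\tau_e>\Lambda$. Otherwise accept it with probability half the ratio, capped at $1$. Give up after $n$ proposals. If the permitted outcomes have true probability $\pi\le1$, this multiplies their probabilities by $(1-(1-\pi/2)^n)/\pi\ge1-2^{-n}$. On the event of Lemma~\ref{lem:run}, the law of the sampler is therefore at least $(1-2^{-n})^{n^2}$ times $\PP_U$. So for regular $U$, this polynomial-time sampler is close to step~2.

\subsubsection{Isolating the planted column}
Let $\gamma$ be the law on one-column transcripts with density proportional to $p_1(u)\|u_m\|^{-d}$. Let $\gamma_v$ be $\gamma$ conditioned on $u_m/\|u_m\|=v$. By rotation invariance, $\gamma_v$ is obtained by applying to a sample of $\gamma$ a uniformly random orthogonal map that takes $u_m/\|u_m\|$ to $v$.

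\begin{lemma}\label{lem:column}
Let $V\sim\cV_d(v)$. The transcript from step~1 is close to $(u,U')\Theta$, where $u\sim\gamma_v$, $U'$ has conditional density $p_d(u,U')/p_1(u)$, and $\Theta$ is an independent uniformly random $d\times d$ orthogonal matrix.
\end{lemma}
\begin{proof}
Let $S=U_m^\top U_m$ and $\tilde p_d\propto p_d\cdot(\det S)^{-1/2}$. We show that the statement is exact when step~1 draws from $\tilde p_d$, and then that $\tilde p_d$ is close to $p_d$.

Consider the law of $(U,\theta)$ with density proportional to $p_d(U)\|U_m\theta\|^{-d}$, where $\theta$ ranges over the unit sphere of $\R^d$ with uniform probability measure. For standard Gaussian $g$, the direction of $S^{-1/2}g$ has density $(\det S)^{1/2}(\theta^\top S\theta)^{-d/2}$. So $U\sim\tilde p_d$, and given $U$, the vector $v'=U_m\theta/\|U_m\theta\|$ is uniform on the unit sphere of the column span of $U_m$. Given $v'=v$, this span therefore has law $\cV_d(v)$, and $U$ has the law produced by step~1 from $\tilde p_d$.

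Now describe the same law differently. Write $\theta$ as the first column of $\Theta^\top$, with $\Theta$ uniformly random subject to this, and put $(u,U')=U\Theta^\top$. By right invariance of $p_d$, the matrix $\Theta$ is uniform and independent of $(u,U')$. The latter has density proportional to $p_d(u,U')\|u_m\|^{-d}$, and $v'=u_m/\|u_m\|$. Conditioning on $v'=v$ gives the law in the lemma. Both conditional laws are equivariant under rotations of $v$, so they agree for every $v$.

It remains to show that under $p_d$, the variable $(\det S)^{-1/2}$ divided by its mean tends to $1$ in $L^1$. Write $U_m=h(W/\sqrt n)^{1/2}G$ with $G$ standard Gaussian. By polar decomposition and the rotation invariance of $W$, $\det S$ is distributed as the product of the independent factors
\[
\det(G^\top G)\quad\text{and}\quad e^{D(W)}=\det\big(O^\top h(W/\sqrt n)\,O\big),
\]
where $O$ is a fixed $n\times d$ matrix with orthonormal columns. It suffices to treat each factor.

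The first is a product of independent chi-squared variables $X_j$ with $j=n-d+1,\dots,n$ degrees of freedom. By Jensen's inequality, $\E X_j^{-1}/(\E X_j^{-1/2})^2\le j/(j-2)$. The product of these ratios is $e^{O(d/n)}\to1$, which gives convergence in $L^2$.

For the second, $D\ge0$ because $h\ge1$. The convex set $\{\|W\|\le3\sqrt n\}$ has probability $1-e^{-\Omega(n)}$. On it, $D=O(d)$ and $D$ is $O(\sqrt{d/n})$-Lipschitz in the Frobenius norm. Extend $D$ from this set to a function $\tilde D$ with the same bounds. Gaussian concentration gives $\E e^{-\tilde D}/(\E e^{-\tilde D/2})^2\le e^{O(d/n)}\to1$. Finally, $\E|e^{-D/2}-e^{-\tilde D/2}|\le e^{-\Omega(n)}$, which is negligible against $\E e^{-\tilde D/2}\ge e^{-O(d)}$.
\end{proof}

\begin{lemma}\label{lem:est}
(i) If $V$ is uniformly random or $V\sim\cV_d(v)$, the transcript from step~1 is regular with high probability.

(ii) With high probability, $u\sim\gamma_v$ is regular, and its associated quantities satisfy
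\begin{gather}
\|y\|=O(\sqrt n),\qquad\|u_m\|\ge\sqrt n/2,\qquad(2-3\eta)\sqrt n\le v^\top\hW v\le4\sqrt n,\label{eq:est1}\\
\big|\hW_e-(v^\top\hW v)v_iv_j\big|+\|\psi_e\|\sqrt{\log n}=O\Big(\sqrt{\frac{\log n}K}+\frac{\log n}{\sqrt n}\Big)\quad\text{for all }e=\{i,j\}.\label{eq:est2}
\end{gather}
\end{lemma}
\begin{proof}
We begin with the bounds that are invariant under rotation. Under $p_k$, let $\cE$ be the event that $\|W\|$ and all $\|G_\ell\|$ are at most $3\sqrt n$. On $\cE$ we have $\|U_\ell\|\le4^{\ell+1}\sqrt n$, which bounds $\|\bar U\|$ and, for $k=1$, also $\|y\|$. When $k=1$, include in $\cE$ the further conditions
\[
\|u_m\|\ge\sqrt n/2,\qquad u_m^\top Wu_m\ge(2-2\eta)\sqrt n\,\|u_m\|^2 .
\]
Then $\PP(\cE^c)\le e^{-\Omega(n)}$. For the norms this is standard. For the further conditions, put $\bar W=W/\sqrt n$. Given $W$ with $\|\bar W\|\le3$, the Hanson--Wright inequality shows that $\|u_m\|^2/n$ and $u_m^\top\bar Wu_m/n$ concentrate exponentially around $\frac1n\Tr\,h(\bar W)\ge1$ and $\frac1n\Tr\,\bar Wh(\bar W)$. These traces are Lipschitz on $\{\|\bar W\|\le3\}$, so they concentrate exponentially around their semicircle limits. Now use~\eqref{eq:m}.

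By the Cauchy--Schwarz and Markov inequalities, $\E[(\|W\|+2\sqrt n)\mathbf 1_{\cE^c}\mid U]\le1$ except with probability $e^{-\Omega(n)}$. When this holds, $\|\hW\|\le3\sqrt n+1$. For $k=1$ we also get $u_m^\top\hW u_m/\|u_m\|^2\ge(2-2\eta)\sqrt n-1$.

These bounds are unaffected by the rotation in step~1. To pass from $p_1$ to $\gamma$, let $w=(\|u_m\|/\sqrt n)^{-d}$. Then $\E w\ge e^{-O(d)}$. Since $h\ge1$, the moments of the chi-squared law give $\E w^2\le n^d/\prod_{j=1}^d(n-2j)=e^{O(d)}$. By Cauchy--Schwarz, an event of $p_1$-probability $e^{-\Omega(n)}$ has $\gamma$-probability at most $e^{O(d)-\Omega(n)}\to0$. This proves~\eqref{eq:est1}.

For the entrywise bounds, note that $\bar U\bar U^\top$ and, by~\eqref{eq:post}, $\hW$ have rank $O(k)$. Their laws are invariant under conjugation by orthogonal maps fixing $v$, or by all orthogonal maps when $V$ is uniformly random. In the latter case put $v=0$. Lemma~\ref{lem:deloc} in Appendix~\ref{app:deloc} gives, with high probability,
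\[
\frac{\|\bar u_i\|^2}n=O\Big(\frac1K+\frac{k\log n}n\Big),\qquad
\big|\hW_{ij}-(v^\top\hW v)v_iv_j\big|=O\Big(\sqrt{\frac{\log n}K}+\sqrt{\frac kn}\log n\Big)
\]
for all $i\ne j$. Taking $k=1$ proves~\eqref{eq:est2}. For $k\le d$, Assumption~\ref{ass} and~\eqref{eq:d} give $\|\bar u_i\|^2/n=O(M^{-2}\log^{-5}n)$ and $|\hW_{ij}|=O(M^{-1}\log^{-2}n)$. This proves regularity.
\end{proof}

\begin{lemma}\label{lem:compare}
For $V\sim\cV_d(v)$, the law of the algorithm's record is close to $\int\PP_u\,\gamma_v(du)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:column} we may take the transcript to be $(u,U')\Theta$. By~\eqref{eq:girsanov}, the right invariance of $H$, and Lemma~\ref{lem:int},
\begin{align*}
\PP(d\omega,\ \text{no abort})
&=\int\gamma_v(du)\int\frac{p_d(u,U')}{p_1(u)}\,\frac{H(x,\tau;(u,U'))}{p_d(u,U')}\,dU'\ \PP^0(d\omega)\\
&\le\int\gamma_v(du)\,\frac{H(x,\tau;u)}{p_1(u)}\,\PP^0(d\omega)\ \le\ \int\gamma_v(du)\,\PP_u(d\omega).
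\end{align*}
The left side has mass $1-o(1)$ by Lemmas~\ref{lem:run} and~\ref{lem:est}(i). The right side is a probability measure, so the two are close.
\end{proof}

\subsubsection{Proofs of the main theorems}
\begin{proof}[Proof of Theorem~\ref{thm:nec}]
By Lemma~\ref{lem:compare} it suffices to study step~2 run on a one-column transcript $u\sim\gamma_v$. Combine~\eqref{eq:drift}, \eqref{eq:est2} and $K\le\rho n/\log n$. With high probability the process does not abort, and at all times
\[
\ip{\psi_e}R=(v^\top\hW v)\,v_iv_j+O(\sqrt\rho)\,\frac{\sqrt n}K\qquad\text{for all }e=\{i,j\}.
\]
By~\eqref{eq:near}, $Kv_iv_j\ge(1-\sigma)^2$ for $e\subset C^*$, and $K|v_iv_j|\le2\sigma$ for other pairs. In view of~\eqref{eq:est1}, we can choose $\sigma$ and $\rho$, depending only on $\epsilon$, so that $\ip{\psi_e}R\ge(2-4\eta)\sqrt n/K$ for $e\subset C^*$ and $\ip{\psi_e}R\le\eta\sqrt n/K$ otherwise. Since $s=\eta\sqrt n/K$, the drift of $x_e-st_e$ is then
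\begin{equation}\label{eq:net}
\text{at least }\vartheta:=(2-\epsilon/2)\sqrt n/K\ \text{ if }e\subset C^*,\qquad\text{at most }0\ \text{ otherwise.}
\end{equation}

Set $\vartheta_e=\vartheta\,\mathbf 1\{e\subset C^*\}$. Let $A^\circ_e$ be $a_e^-$ or $a_e^+$ according to the side on which $B_e(t)+\vartheta_et$ first leaves $(-l_e,r_e)$. Each $A_e^\circ$ depends only on its own bracket and Brownian motion, so these variables are independent.

On the event~\eqref{eq:net}, for $e\subset C^*$, the path $x_e-st_e$ stays at or above the comparison path $B_e(t_e)+\vartheta t_e$ throughout stage $e$. If it exits at the bottom, then so does the comparison path. Hence $f(A_e)\ge f(A_e^\circ)$. In the same way, $f(A_e)\le f(A_e^\circ)$ for every other pair.

For $e\not\subset C^*$, we have $A_e^\circ\sim Q$ by~\eqref{eq:bracket}. For $e\subset C^*$, fix a nondegenerate bracket, and let $\pi_\vartheta$ be the probability that the comparison path exits at the top. The gambler's ruin formula gives
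\[
\frac{\pi_\vartheta}{1-\pi_\vartheta}=e^{\vartheta(l+r)}\frac{\sinh\vartheta l}{\sinh\vartheta r}
=\frac{\pi_0}{1-\pi_0}\exp\big(\vartheta(l+r)(1+O(\vartheta M))\big).
\]
We have $\vartheta M\to0$, $(1-\pi_0)(l+r)=r$ and $\chi\le(2-\epsilon)\sqrt n/K$. So for large $n$, uniformly over brackets,
\[
\pi_\vartheta=\pi_0\big(1+(1+o(1))\vartheta r\big)\ge\pi_0(1+\chi r).
\]
By~\eqref{eq:bracket}, independently changing $A_e^\circ$ from $a_e^+$ to $a_e^-$ with a suitable probability gives it law exactly $P$. Do this for each $e\subset C^*$ and call the resulting matrix $A^*$.

Then $A^*$ follows the hidden community model with community $C^*$, and with high probability $A$ is a monotone modification of $A^*$. Define an adversary as follows. Given $A^*$, it draws $A$ from its conditional law in this coupling. It outputs $A$ if $A$ is a monotone modification of $A^*$, and outputs $A^*$ otherwise. Its output is close to $\Phi(V)$. A robust estimator applied to $\Phi(V)$ therefore returns $C^*$ with high probability.
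\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plant}]
(a) If $V$ is uniformly random, then $U\sim p_d$. By~\eqref{eq:girsanov} and Lemma~\ref{lem:int},
\[
\PP(d\omega,\ \text{no abort})=\Big(\int H(x,\tau;U)\,dU\Big)\PP^0(d\omega)\le\PP^0(d\omega).
\]
The left side has mass $1-o(1)$ by Lemmas~\ref{lem:run} and~\ref{lem:est}(i). Under $\PP^0$ with $s=0$, the $A_e$ are i.i.d.\ with law $Q$ by~\eqref{eq:bracket}.

(b) By Lemma~\ref{lem:compare} we may work under $\PP_u$, with $u$ as in Lemma~\ref{lem:est}(ii). Since $s=0$, the final value of $x_e$ is $f(A_e)$. Let $R$ take its final value. Its definition and~\eqref{eq:post} give
\[
\Psi f(A)=y-\Sigma(\tau)R=\Psi\hW-(R-R_0)-(\Sigma(\tau)-\I)R .
\]
Let $w$ be the unit vector in the answer space whose last column is $v$ and whose other columns are zero. For the process frozen at $\zeta$, \eqref{eq:qv} gives $\E\ip w{R-R_0}^2\le2$ and $\E\|R-R_0\|^2\le2(m+1)n$. Also $\|R_0\|\le\|y\|=O(\sqrt n)$. By Lemma~\ref{lem:run}, with high probability $\zeta$ does not occur and $\|\Sigma(\tau)-\I\|=o(1)$. Hence $\ip w{\Psi(f(A)-\hW)}=o_P(\sqrt n)$.

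Finally, $\ip w{\Psi X}=(\|u_m\|/\sqrt n)\,v^\top Xv$ and $\|u_m\|\ge\sqrt n/2$. So $v^\top f(A)v=v^\top\hW v+o_P(\sqrt n)$, and~\eqref{eq:est1} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cert}]
Compute $A=\Phi_0(V)$, with $\epsilon/4$ in place of $\epsilon$. Declare ``planted'' if $\|f(A)\|>3\sqrt n$ or the certified bound exceeds $(2-\epsilon)\sqrt n$. For uniformly random $V$ this has probability $o(1)$, by Theorem~\ref{thm:plant}(a) and the bound~\eqref{eq:vu} for i.i.d.\ entries. In the planted case, take $x\in\mathcal S$ with $\|x-v\|\le\epsilon/12$. If $\|f(A)\|\le3\sqrt n$, then $x^\top f(A)x\ge v^\top f(A)v-\epsilon\sqrt n/2$. The right side exceeds $(2-\epsilon)\sqrt n$ with high probability.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Theorem~3 of~\cite{HWX} shows that, without an adversary, the SDP with $L=A$ succeeds if $(1-\epsilon')K\mu\ge\sqrt{2K\log K}+\sqrt{2K\log n}+2\sqrt n$ for a fixed $\epsilon'>0$. Robustness follows as in the proof of Theorem~\ref{thm:suff}.

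For the converse, condition both $P$ and $Q$ on $[-3\sqrt{\log n},3\sqrt{\log n}]$. Since $\mu=O(n^{-c})$, this changes the law of $A$ by $o(1)$ in total variation. The conditioned pair has likelihood ratio proportional to $e^{\mu a}$. So its score is increasing, $\chi=(1+o(1))\mu$, and $M=O(\sqrt{\log n})$. An estimator that is robust for the Gaussian model is therefore robust for the conditioned pair. Apply Theorem~\ref{thm:nec} with $\epsilon/2$ and $d\asymp n/\log^7n$.
\end{proof}

\appendix
\section{Entries of rotation-invariant matrices}\label{app:deloc}
\begin{lemma}\label{lem:deloc}
Let $K\ge\sqrt n$, and let $v$ be zero or a unit vector with $\|v\|_\infty\le2/\sqrt K$. Let $F$ be a random symmetric matrix of rank at most $k$, whose law is invariant under conjugation by orthogonal maps fixing $v$. With high probability, for all $i\ne j$,
\[
|F_{ij}-(v^\top Fv)v_iv_j|\le C\|F\|\Big(\sqrt{\frac{\log n}{nK}}+\frac{\sqrt k\log n}n\Big),\qquad
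|F_{ii}|\le C\|F\|\Big(\frac1K+\frac{k\log n}n\Big),
\]
where $C$ is an absolute constant.
\end{lemma}
\begin{proof}
We may assume that $F$ is a fixed matrix of norm one, conjugated by a uniformly random orthogonal map of $v^\perp$. Let $\Pi=\I-vv^\top$, and write
\[
F=(v^\top Fv)vv^\top+vb^\top+bv^\top+\alpha\Pi+F',\qquad b=\Pi Fv,\quad\alpha=\frac{\Tr(\Pi F\Pi)}{\Tr\,\Pi}.
\]
Here $|\alpha|\le k/(n-1)$, and $F'$ is traceless, acts on $v^\perp$, and has $\|F'\|_F\le\sqrt k$.

The direction of $b$ is uniform in $v^\perp$, so $\|b\|_\infty=O(\sqrt{\log n/n})$ with high probability. For fixed $z\in v^\perp$, the form $z^\top F'z$ is distributed as $\|z\|^2g^\top F'g/\|g\|^2$, where $g$ is an independent standard Gaussian vector in $v^\perp$. By the Hanson--Wright inequality it is $O(\|z\|^2\sqrt k\log n/n)$ with probability $1-O(n^{-4})$. Polarization with $z=\Pi(\mathbf e_i\pm\mathbf e_j)$ and a union bound give $\max_{i,j}|F'_{ij}|=O(\sqrt k\log n/n)$.

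For $i\ne j$ we have $|\alpha\Pi_{ij}|=O(k/(nK))=O(\sqrt k/n)$, which gives the first bound. The second follows from the same decomposition and $\sqrt{\log n/(nK)}\le1/K+\log n/n$.
\end{proof}

\section{Low-degree evidence for Conjecture~\ref{conj}}\label{app:ld}
This appendix is not used in the proofs above. Let $\sqrt n\le K\le n/\log n$ and $\delta=K/n$. Fix a noise level $\beta\in(0,1)$, and let
\[
x_i=\sqrt{1-\beta^2}\,\frac{\xi_i-\delta}{\sqrt{\delta(1-\delta)}}+\beta g_i,
\]
where $\xi_i\sim\mathrm{Bern}(\delta)$ and $g_i\sim\cN(0,1)$ are independent. If $\beta$ is small in terms of $\sigma$, then with high probability $x/\|x\|$ satisfies~\eqref{eq:near} for the support of $\xi$, whose size is $(1+o(1))K$.

Under the null hypothesis, $G$ is an $n\times d$ standard Gaussian matrix. Under the alternative, it is replaced by $x\theta^\top+G(\I-\theta\theta^\top)$, with $\theta$ a uniformly random unit vector. Its column span then has law $\cV_d(x/\|x\|)$. Let $\mathrm{Adv}_D$ be the largest expectation, under the alternative, of a polynomial of degree at most $D$ with second moment one under the null.

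\begin{proposition}
If $D=o\big((d^3K^2/n^4)^{1/3}\big)$, then $\mathrm{Adv}_D=1+o(1)$.
\end{proposition}
\begin{proof}
Let $\mathsf h_j$ be the orthonormal Hermite polynomials, and let $\theta'$ be an independent copy of $\theta$. The formula of~\cite[Lemma~6.4]{MW} is
\[
\mathrm{Adv}_D^2=\sum_{k=0}^D\E\ip\theta{\theta'}^k\sum_{\alpha\in\mathbb N^n,\ |\alpha|=k}\ \prod_{i=1}^n\big(\E\,\mathsf h_{\alpha_i}(x_1)\big)^2 .
\]
We have $\E\,\mathsf h_1(x_1)=\E\,\mathsf h_2(x_1)=0$. The Gaussian noise multiplies the $j$th Hermite moment by $(1-\beta^2)^{j/2}\le1$. Since $|\mathsf h_j(z)|\le(1+|z|)^j$, it follows that $|\E\,\mathsf h_j(x_1)|\le2^{j+1}\delta^{1-j/2}$ for $j\ge3$.

A contributing $\alpha$ has $a\le k/3$ nonzero entries. There are at most $2^kn^a$ such $\alpha$, and each contributes a product of at most $4^{k+a}\delta^{2a-k}$. Also $0\le\E\ip\theta{\theta'}^k\le(k/d)^{k/2}$ and $n\delta^2\ge1$. Hence, for an absolute constant $C$,
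\[
\mathrm{Adv}_D^2-1\le\sum_{k=3}^Dk\,8^k(4n\delta^2)^{k/3}\delta^{-k}\Big(\frac kd\Big)^{k/2}
\le\sum_{k\ge3}k\Big(\frac{CD\,n^{4/3}}{d\,K^{2/3}}\Big)^{k/2}=o(1).\qedhere
\]
\end{proof}

\end{document}
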